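\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Ass}[Thm]{Assumptions}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pot}{\mathbb V}
\newcommand{\cB}{\mathbb B}
\newcommand{\Xeq}{\hat X}
\newcommand{\Hcl}{H_{\mathrm{cl}}}
\newcommand{\Hmod}{H_{\mathrm{cl},3\tau}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\ran}{ran}

\title{A short proof of the energy balance for instantaneous control of interacting particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

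\begin{document}
\maketitle

\begin{abstract}
Happ, Jacob and Totzeck proved stabilization results for an instantaneous rolling horizon feedback applied to Cucker--Smale type systems. Their central theorem is a discrete time energy balance for a modified Hamiltonian. It holds for potentials that are bounded from below and have a Lipschitz gradient, provided that the closed-loop damping is uniformly positive, the gains lie in a specified range and the time step is small. We give a short proof of this theorem, based on completing one square, with better constants and an explicit bound on the time step. Convergence of velocities and closed-loop forces follows by summation. The positions converge if the control operator is surjective and the position gain is large enough. We also give a short proof of the corresponding continuous time theorem.
\end{abstract}

\section{Introduction}

Models of interacting particles explain the motion of a flock or a swarm by forces between pairs of its members. In the model of Cucker and Smale \cite{CS}, these forces align the velocities. Together with an interaction potential, they define a port-Hamiltonian system whose dissipative part is the alignment \cite{JT}. If the system has an input, one may ask for a feedback that brings the particles to rest in a given configuration. Passivity based design \cite{IDA} seeks such a feedback by assigning the energy and the damping of the closed loop. Instantaneous control \cite{Hinze} instead takes one gradient step for a cost functional in every time step.

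Happ, Jacob and Totzeck \cite{HJT} showed that, for the semi-explicit Euler scheme, the second method yields a feedback of the first kind. They proved convergence of the closed loop in continuous time \cite[Theorem 5.12]{HJT} and in discrete time \cite[Corollary 5.15]{HJT}. The central and most laborious result is the energy balance \cite[Theorem 5.13]{HJT}. Its proof splits the increment of a modified Hamiltonian into eight terms, bounds them separately by the force and two components of the velocity, and then adjusts the parameters to the accumulated constants. The subsequent article \cite{HJT2} quotes the convergence results and describes their proof as technical. We are not aware of another proof.

Here we prove all three statements from scratch, with the same Hamiltonian and under the hypotheses of \cite{HJT}, which are recalled below. Two observations shorten the proof of the energy balance. First, the kinetic energy and the work of the force combine to a complete square, so that the largest error term in the force has a favorable sign. Second, the damping operator need not be decomposed: all parameter restrictions enter through one two-sided bound for it. In continuous time, a single estimate on intervals of length one replaces the two applications of Barb\u alat's lemma and the a priori bounds in \cite{HJT}. As a supplement, we show that for small time steps and Lipschitz forces, convergence of the iterates does not require the bound $1/66$ that \cite{HJT} imposes on a normalized gain. Any value in $(0,1)$ is admissible.

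The tools are classical. The modified Hamiltonian is taken from \cite{HJT}, and its velocity--gradient cross term is of the type used by Haraux and Jendoubi \cite{HJ}, see also \cite{BBJ}. Modified energies for symplectic discretizations of damped systems appear in \cite{MJ,Orvieto}. Combining the descent inequality with a kinetic energy is standard for Polyak's heavy-ball method \cite{Polyak,ZK,iPiano}, and the supplement is an operator version of that argument. Estimating on short time intervals is the idea behind the direct proof of Barb\u alat's lemma in \cite{FW}.

Section \ref{sec:frame} fixes the system class, and Section \ref{sec:control} derives the closed loop and its basic properties. The convergence theorems and the energy balance are proved in Section \ref{sec:asymp}. In Section \ref{sec:appl}, we check their hypotheses for the Cucker--Smale model.

\section{The control framework for interacting particle systems}\label{sec:frame}

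We begin with the example that motivates the abstract setting.

\begin{Ex}[Mean-field Cucker--Smale model]\label{ex:CS}
Let $\mu_0$ be a Borel probability measure on $\R^d\times\R^d$. Positions $X$ and velocities $V$ are elements of $E=L^2(\mu_0;\R^d)$. Given an alignment strength $\psi$, a pair potential $\mathcal V$ and a symmetric positive semidefinite matrix $B\in\R^{d\times d}$, the alignment operator and the potential energy are
\begin{align*}
(\Psi(X)V)(z)&=\int\psi(|X(z)-X(z')|)\,(V(z)-V(z'))\dd\mu_0(z'),\\
\Pot(X)&=\frac12\iint\mathcal V(X(z)-X(z'))\dd\mu_0(z)\dd\mu_0(z')+\frac12\int X\cdot BX\dd\mu_0 .
\end{align*}
The model without an external agent has $B=0$ and a general control operator $\cB$. In the model with an external agent at position $u\in\R^d$, the control force $\cB u$ is the constant function $Bu$.
\end{Ex}

In general, we consider the system
\begin{equation}\label{eq:open}
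\dot X_t=V_t,\qquad \dot V_t=-\Psi(X_t)V_t-\nabla\Pot(X_t)+\cB u(t),
\end{equation}
which is to be steered to $(\Xeq,0)$ for a given $\Xeq\in E$.

\begin{Ass}\label{ass}
The following hold throughout.
\begin{enumerate}[leftmargin=2em]
\item $E$ and $U$ are real Hilbert spaces, and $\cB\in\mathscr L(U;E)$ is nonzero and has closed range.
\item $\Pot\in C^1(E;\R)$ is bounded from below.
\item Each $\Psi(X)\in\mathscr L(E)$ is self-adjoint and positive semidefinite, and $\norm{\Psi}_\infty\coloneqq\sup_X\norm{\Psi(X)}<\infty$.
\end{enumerate}
\end{Ass}

These are the standing assumptions of \cite{HJT}, without the growth bound on $\nabla\Pot$. Whenever $\nabla\Pot$ is assumed to be Lipschitz, $L_0>0$ denotes a Lipschitz constant. Inequalities between self-adjoint operators refer to their quadratic forms. If $f\in C^1(E;\R)$ has an $L$-Lipschitz gradient, integration along a segment gives the descent inequality
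\begin{equation}\label{eq:descent}
f(X+Y)\le f(X)+\langle\nabla f(X),Y\rangle+\tfrac L2\norm{Y}^2 .
\end{equation}

\section{Instantaneous rolling horizon control and the closed-loop system}\label{sec:control}

Fix a time step $\tau>0$ (written $\Delta t$ in \cite{HJT}), a gradient step size $\rho>0$, a weight $c\ge0$ and an initial control guess $u_0\in U$. We set
\[
c_1=\rho\tau^2(1+c\tau^2),\qquad c_2=\tau c_1,\qquad c_3=c\rho\tau^3,\qquad \eta=c_2\norm{\cB}^2,
\]
and always assume that the normalized gain satisfies $\eta<1$. Define
\begin{gather*}
T=I-c_2\cB\cB^*,\qquad A=T^{-1}\cB\cB^*,\qquad D(X)=\Psi(X)+c_1A,\\
W(X)=\Pot(X)+\tfrac{c_3}2\langle X-\Xeq,A(X-\Xeq)\rangle-\langle\cB u_0,X-\Xeq\rangle .
\end{gather*}
Thus $D$ is the closed-loop damping, and $W$ is the potential denoted by $\Pot+\hat\Pot$ in \cite{HJT}. As $T$ and $A$ are functions of the positive semidefinite operator $\cB\cB^*$, they are self-adjoint and
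\begin{equation}\label{eq:TA}
(1-\eta)I\le T\le I,\qquad T^{-1}=I+c_2A,\qquad A\ge\cB\cB^*,\qquad c_2\norm{A}\le\frac{\eta}{1-\eta}.
\end{equation}

The semi-explicit Euler step for \eqref{eq:open} with input $u$ is
\[
V^+=V-\tau\big(\Psi(X)V+\nabla\Pot(X)-\cB u\big),\qquad X^+=X+\tau V^+ .
\]
The controller chooses $u$ by one gradient step of size $\rho$, starting at $u_0$, for the cost $\frac\tau2(\norm{V^+}^2+c\norm{X^+-\Xeq}^2)$. If $V_0^+$ is the value of $V^+$ for $u=u_0$, this gives $u=u_0-\cB^*(c_1V_0^++c_3(X-\Xeq))$ and hence
\begin{equation}\label{eq:ball}
T^{-1}V^+=(I-\tau\Psi(X))V-\tau\nabla W(X).
\end{equation}
By \eqref{eq:TA}, the iterates therefore satisfy
\begin{equation}\label{eq:disc}
X^{l+1}=X^l+\tau V^{l+1},\qquad V^{l+1}=V^l-\tau T\big(D(X^l)V^l+\nabla W(X^l)\big),
\end{equation}
with arbitrary $X^0,V^0\in E$. This is the semi-explicit Euler scheme for the continuous time closed loop
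\begin{equation}\label{eq:cont}
\dot X_t=V_t,\qquad\dot V_t=-T\big(D(X_t)V_t+\nabla W(X_t)\big).
\end{equation}
The closed-loop Hamiltonian and its modification are
\[
\Hcl(X,V)=\tfrac12\langle V,T^{-1}V\rangle+W(X),\qquad
\Hmod(X,V)=\Hcl(X,V)+3\tau\langle V,T\nabla W(X)\rangle .
\]
From now on, we assume that one of the two cases treated in \cite{HJT} holds.
\begin{description}[leftmargin=2em]
\item[Case I.] We have $u_0=0$ and $\Psi(X)\ge\underline\psi(I-P)$ for all $X\in E$, where $\underline\psi>0$ and $P$ is the orthogonal projection onto a closed subspace of $\ran(\cB)$.
\item[Case II.] The operator $\cB$ is surjective, $\cB u_0=\nabla\Pot(\Xeq)$ and $c>0$. Here we put $P=I$ and $\underline\psi=\infty$, with the convention $\infty\cdot0=0$.
\end{description}
By the open mapping theorem, there is $\kappa>0$, depending only on $\cB$, such that each $y\in\ran(\cB)$ has the form $y=\cB u$ with $\kappa\norm u\le\norm y$.

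\begin{Lemma}[Damping and potential of the closed loop]\label{lem}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item $A\ge\kappa^2P$, and $D(X)\ge\nu I$ for all $X\in E$, where $\nu\coloneqq\min\{\underline\psi,c_1\kappa^2\}$.
\item $W$ is bounded from below.
\item In Case II, let $\nabla\Pot$ be Lipschitz and $K\coloneqq L_0/\kappa^2$. Then $\norm{\nabla W(X)}\ge\kappa^2(c_3-K)\norm{X-\Xeq}$ for all $X\in E$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Write $Py=\cB u$ with $\kappa\norm u\le\norm{Py}$. Then $\norm{Py}^2=\langle u,\cB^*y\rangle\le\kappa^{-1}\norm{Py}\norm{\cB^*y}$. Hence $A\ge\cB\cB^*\ge\kappa^2P$ and $D(X)\ge\underline\psi(I-P)+c_1\kappa^2P$.

(ii) In Case I, $W\ge\Pot$. In Case II, $c_3A\ge c_3\kappa^2I$ with $c_3>0$, so the quadratic term of $W$ dominates the linear one.

(iii) Use $A\ge\kappa^2I$ in $\nabla W(X)=c_3A(X-\Xeq)+\nabla\Pot(X)-\nabla\Pot(\Xeq)$.
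\end{proof}

\section{Asymptotic behavior of the closed-loop system}\label{sec:asymp}

We treat continuous time first. As in \cite[Theorem 5.12]{HJT}, the statement concerns a given global solution. Well-posedness is the subject of \cite[Theorem 5.1]{HJT} and is neither used nor revisited here.

\begin{Thm}[Convergence in continuous time]\label{thm:cont}
Let $\nabla\Pot$ be uniformly continuous and let $X,V\in C^1([0,\infty);E)$ solve \eqref{eq:cont}. Then $V_t\to0$ and $\nabla W(X_t)\to0$ as $t\to\infty$. In Case II, if $\nabla\Pot$ is Lipschitz and $c_3>K$, then also $X_t\to\Xeq$.
\end{Thm}

\begin{proof}
We have $\frac{\mathrm d}{\mathrm dt}\Hcl(X_t,V_t)=-\langle V_t,D(X_t)V_t\rangle\le-\nu\norm{V_t}^2$, and $\Hcl$ is bounded from below. Thus $V$ is square integrable and $\delta_t\coloneqq\norm{V}_{L^2(t,t+1;E)}\to0$. Put $g_t=T\nabla W(X_t)$ and let $\omega$ be the modulus of continuity of $\nabla W$. For $s\in[0,1]$ we have $\norm{X_{t+s}-X_t}\le\delta_t$, so integrating \eqref{eq:cont} gives
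\[
\norm{V_{t+s}-(V_t-sg_t)}\le\norm{D}_\infty\delta_t+\omega(\delta_t).
\]
The function $s\mapsto V_{t+s}$ has norm $\delta_t$ in $L^2(0,1;E)$. Consequently,
\[
\norm{V_t-\tfrac12g_t}^2+\tfrac1{12}\norm{g_t}^2=\int_0^1\norm{V_t-sg_t}^2\dd s\le\big(\delta_t+\norm{D}_\infty\delta_t+\omega(\delta_t)\big)^2\to0 .
\]
Hence $g_t\to0$ and $V_t\to0$. Since $T$ is invertible, $\nabla W(X_t)\to0$. The last claim follows from Lemma \ref{lem}(iii).
\end{proof}

This contains both parts of \cite[Theorem 5.12]{HJT}, where the restrictions on $\rho$ are $\eta<1$ and, in the second part, $c_3>K$. We now come to the main theorem.

\begin{Thm}[Discrete time energy balance for the modified Hamiltonian]\label{thm:main}
Let $\nabla\Pot$ be Lipschitz, $0<\alpha\le1/25$, $\gamma\in(0,1]$ and $\overline c\ge0$. Put $L=L_0+\overline c$ and let $h>0$ be the largest number with
\[
h\le1,\qquad24h\norm{\Psi}_\infty\le1,\qquad42hL\le\min\big\{\underline\psi,\ \gamma\alpha\kappa^2/\norm{\cB}^2\big\}.
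\]
Suppose that $0<\tau\le h$, $c\le\overline c$ and $\gamma\alpha\le\eta\le\alpha$. Then $\Hmod\ge\inf W>-\infty$, and the iterates \eqref{eq:disc} satisfy, for all $l\ge0$,
\begin{equation}\label{eq:main}
\Hmod(X^{l+1},V^{l+1})-\Hmod(X^l,V^l)\le-\frac\tau2\langle V^l,D(X^l)V^l\rangle-\tau^2\norm{T\nabla W(X^l)}^2 .
\end{equation}
\end{Thm}

\begin{proof}
\textbf{The parameters.} By \eqref{eq:TA}, $c_2\norm A\le1/24$. Since $c_3\le c\,c_2$, the gradient $\nabla W$ is $L$-Lipschitz. Moreover, $c_1=\eta/(\tau\norm{\cB}^2)\ge\gamma\alpha/\norm{\cB}^2$, so that $\nu\ge42L\tau$. Together with $\tau D=\tau\Psi+c_2A$, this gives
\begin{equation}\label{eq:window}
42L\tau^2I\le\tau D(X)\le\tfrac1{12}I\qquad\text{for all }X\in E .
\end{equation}
In particular, $L\tau^2\le1/504$. No further information on the parameters is needed.

\textbf{The energy balance.} Let $(X,V)$ and $(X^+,V^+)$ be consecutive iterates and put $g=\nabla W(X)$, $g^+=\nabla W(X^+)$. Write $\langle y,z\rangle_T=\langle y,T^{-1}z\rangle$, so that $\norm y\le\norm y_T$, and set
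\[
p=\tau TD(X)V,\qquad q=\tau Tg,\qquad Q=\tau\langle V,D(X)V\rangle=\langle V,p\rangle_T .
\]
Then $V^++q=V-p$. From \eqref{eq:window} and $T\le I$ we get
\begin{equation}\label{eq:Q}
42L\tau^2\norm V^2\le Q,\qquad\norm p_T^2\le\norm{\tau D(X)V}^2\le\tfrac1{12}Q .
\end{equation}
Since $\tau\langle g,V^+\rangle=\langle q,V^+\rangle_T$, completing the square yields
\[
\tfrac12\norm{V^+}_T^2+\tau\langle g,V^+\rangle=\tfrac12\norm{V-p}_T^2-\tfrac12\norm q_T^2
=\tfrac12\norm V_T^2-Q+\tfrac12\norm p_T^2-\tfrac12\norm q_T^2 .
\]
By the descent inequality \eqref{eq:descent} for $W$, it follows that
\begin{equation}\label{eq:H}
\Hcl(X^+,V^+)-\Hcl(X,V)\le-Q+\tfrac12\norm p_T^2-\tfrac12\norm q^2+\tfrac12L\tau^2\norm{V^+}^2 .
\end{equation}
The cross term changes by
\begin{align}
\tau\langle V^+,Tg^+\rangle-\tau\langle V,Tg\rangle&=-\langle p+q,q\rangle+\tau\langle V^+,T(g^+-g)\rangle\nonumber\\
&\le\tfrac12\norm p_T^2-\tfrac12\norm q^2+L\tau^2\norm{V^+}^2 .\label{eq:cross}
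\end{align}
Finally, $\norm{V^+}^2\le3(\norm V^2+\norm p^2+\norm q^2)$, so \eqref{eq:Q} and $L\tau^2\le1/504$ imply
\begin{equation}\label{eq:rest}
\tfrac72L\tau^2\norm{V^+}^2\le\tfrac14Q+\norm p_T^2+\norm q^2 .
\end{equation}
Add \eqref{eq:H} and three times \eqref{eq:cross}, and insert \eqref{eq:rest} and \eqref{eq:Q}. The result is \eqref{eq:main}:
\[
\Hmod(X^+,V^+)-\Hmod(X,V)\le-\tfrac34Q+3\norm p_T^2-\norm q^2\le-\tfrac12Q-\norm q^2 .
\]

\textbf{The lower bound.} For arbitrary $X,V\in E$, inequality \eqref{eq:descent} and $9L\tau^2\le1$ give
\[
\inf W\le W(X+3\tau TV)\le W(X)+3\tau\langle V,T\nabla W(X)\rangle+\tfrac92L\tau^2\norm V^2\le\Hmod(X,V).\qedhere
\]
\end{proof}

\begin{Rem}[Comparison with the original statement]
The choice $\alpha=1/66$ gives \cite[Theorem 5.13]{HJT}. Indeed, $\gamma\alpha\le\eta\le\alpha$ is the two-sided restriction on $\rho$ imposed there, and $h$ depends only on quantities permitted there. By Lemma \ref{lem}(i) and the definition of $D$, the first term on the right of \eqref{eq:main} is at most
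\[
-\frac\tau2\underline\psi\norm{(I-P)V^l}^2-\frac{c_1\tau}2\norm{\cB^*T^{-1/2}V^l}^2\ \text{ in Case I},\qquad
-\frac{\kappa^2}2c_1\tau\norm{V^l}^2\ \text{ in Case II}.
\]
These are the dissipation terms of \cite{HJT}, where the coefficient $c_1\tau/2$ is $c_1\tau/4$ and the force term has the coefficient $\tau^2/2$. The completed square accounts for much of the saving: the terms V and VI in \cite[Appendix A]{HJT}, which are estimated separately there, add up to exactly $\frac12\norm p_T^2-\frac12\norm q_T^2$. A shifted potential like the one in our lower bound is suggested in \cite[Remark 5.14]{HJT} for use in continuous time.
\end{Rem}

Summation now gives \cite[Corollary 5.15]{HJT}.

\begin{Cor}[Convergence in discrete time]\label{cor:disc}
Under the hypotheses of Theorem \ref{thm:main}, $V^l\to0$ and $\nabla W(X^l)\to0$ as $l\to\infty$. In Case II, suppose in addition that $\overline c\ge\underline c>K\norm{\cB}^2/(\gamma\alpha)$. Then $h$ can be decreased so that also $X^l\to\Xeq$ whenever $\underline c\le c\le\overline c$.
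\end{Cor}

\begin{proof}
As $\Hmod$ is bounded from below, \eqref{eq:main} shows that $\frac\nu2\norm{V^l}^2+\tau\norm{T\nabla W(X^l)}^2$ is summable. For the second claim, note that
\[
c_3=\frac{c\,\eta}{(1+c\tau^2)\norm{\cB}^2}\ge\frac{\underline c\,\gamma\alpha}{(1+\overline ch^2)\norm{\cB}^2}>K
\]
for small $h$, and apply Lemma \ref{lem}(iii).
\end{proof}

The three results of \cite{HJT} are now proved. The next proposition is an independent supplement. If one only wants convergence of the iterates, then \eqref{eq:ball} can be read as a heavy-ball iteration, and neither the cross term nor the bounds $\eta\le\alpha$ and $c\le\overline c$ are needed.

\begin{Prop}[Convergence for all $\eta<1$]\label{prop:ball}
Let $\nabla\Pot$ be Lipschitz, $\tau\norm\Psi_\infty\le1$ and $\tau L_0<\nu$. Then the iterates \eqref{eq:disc} satisfy $V^l\to0$ and $\nabla W(X^l)\to0$. In Case II with $c_3>K$, the condition $\tau L_0<\nu$ holds automatically and $X^l\to\Xeq$.
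\end{Prop}

\begin{proof}
The operator $M=I-\tau\Psi(X)$ satisfies $0\le M\le I$, so $\langle MV,V^+\rangle\le\frac12\norm V^2+\frac12\langle V^+,MV^+\rangle$. Testing \eqref{eq:ball} with $V^+$ and using $T^{-1}=I+c_2A$, we obtain
\[
\tau\langle\nabla W(X),V^+\rangle\le\tfrac12\norm V^2-\tfrac12\norm{V^+}^2-\big\langle V^+,\big(\tfrac\tau2\Psi(X)+c_2A\big)V^+\big\rangle .
\]
Apply \eqref{eq:descent} to $\Pot$ and expand the quadratic part of $W$ exactly. Since $\tau^2c_3\le c_2$, this gives
\[
W(X^+)-W(X)\le\tau\langle\nabla W(X),V^+\rangle+\tfrac12\langle V^+,(\tau^2L_0I+c_2A)V^+\rangle .
\]
Hence $\frac12\norm V^2+W(X)$, which is bounded from below, decreases in each step by at least $\frac\tau2(\nu-\tau L_0)\norm{V^+}^2$. Thus $V^l\to0$, and \eqref{eq:ball} shows that $\nabla W(X^l)\to0$. In Case II with $c_3>K$, we have $\tau L_0<\tau c_3\kappa^2\le c_1\kappa^2=\nu$, and Lemma \ref{lem}(iii) applies.
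\end{proof}

\section{Application to the Cucker--Smale model}\label{sec:appl}

It remains to verify the abstract hypotheses for Example \ref{ex:CS}. This recovers the convergence statements in \cite[Theorem 6.3(ii), (iii)]{HJT}.

\begin{Cor}[Cucker--Smale model]
In Example \ref{ex:CS}, let $\psi\ge0$ be bounded and continuous, and let $\mathcal V\in C^1(\R^d;\R)$ be bounded from below with $\nabla\mathcal V$ odd and uniformly continuous. Assume one of the following.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item $\inf\psi>0$, and $\ran(\cB)$ is closed and contains the constant functions. For the external agent, the condition on $\cB$ holds if $B$ is invertible.
\item $\cB$ is surjective and $c>0$.
\end{enumerate}
Then Assumptions \ref{ass} hold and, with the corresponding choice of $u_0$, we are in Case I or Case II, respectively. Moreover, $\nabla\Pot$ is uniformly continuous, and it is Lipschitz if $\nabla\mathcal V$ is. Hence the results of Section \ref{sec:asymp} apply under their respective conditions on the parameters.
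\end{Cor}

\begin{proof}
Let $P$ be the orthogonal projection onto the constant functions. Symmetrization gives
\[
\langle V,\Psi(X)Y\rangle=\frac12\iint\psi(|X(z)-X(z')|)\,(V(z)-V(z'))\cdot(Y(z)-Y(z'))\dd\mu_0(z)\dd\mu_0(z').
\]
For $\psi\equiv1$ and $Y=V$, the right-hand side equals $\norm{(I-P)V}^2$. Therefore $\Psi(X)$ is self-adjoint and $(\inf\psi)(I-P)\le\Psi(X)\le\norm\psi_\infty I$.

By uniform continuity and subdivision of segments, for each $\varepsilon>0$ there is $C_\varepsilon$ with $|\nabla\mathcal V(x)-\nabla\mathcal V(y)|\le\varepsilon+C_\varepsilon|x-y|$. In particular, $\nabla\mathcal V$ grows at most linearly and $\Pot$ is finite. It is also bounded from below. Dominated convergence and oddness show that its G\^ateaux gradient is
\[
\nabla\Pot(X)(z)=\int\nabla\mathcal V(X(z)-X(z'))\dd\mu_0(z')+BX(z).
\]
It satisfies $\norm{\nabla\Pot(X)-\nabla\Pot(Y)}\le\varepsilon+(2C_\varepsilon+\norm B)\norm{X-Y}$. Thus $\Pot$ is $C^1$ with a uniformly continuous gradient. If $\nabla\mathcal V$ is Lipschitz, we may take $\varepsilon=0$.
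\end{proof}

\end{document}
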